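\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\BF}{\mathrm{BF}}
\newcommand{\cin}{c_{\mathrm{in}}}
\newcommand{\cout}{c_{\mathrm{out}}}
\newcommand{\mi}{m_{\mathrm{in}}}
\newcommand{\mo}{m_{\mathrm{out}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the evidence threshold of collapsed block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collapsed block model ranks the partitions of a network after integrating out the tie
probabilities. Papamichalis and Ruane proved that it ranks a sparse planted partition above the
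one-community partition when the signal exceeds the first-moment bound, and below it when the signal
falls short. Their proof evaluates the integral, estimates the resulting gamma functions and expands
a profile likelihood. We prove the theorem without these three steps. One elementary inequality
compares the integral with the likelihood at the generating parameters, and the law of large numbers
finishes the proof. The argument covers every Beta prior and gives a logarithmic remainder. We also
give self-contained proofs of the two companion theorems, on the best labelling and on the evidence
summed over labellings, with one necessary correction to each statement. The second needs no
contiguity or free-energy theorem, and it shows without further hypotheses that the Bayes factor
diverges above the Kesten--Stigum threshold.
\end{abstract}

\section{Introduction}

In a stochastic block model the probability of a tie depends only on the communities of its two
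ends. A Bayesian analysis averages the likelihood of a partition over these probabilities, and the
average is called the evidence of the partition. \citet{PR}, abbreviated PR below, determine when the
resulting posterior prefers $K$ planted communities to a single one in a network of bounded mean
degree. Their main result, Theorem~4.1, is that the log posterior odds per node converge to
$J_K/2-\log K$, with $J_K$ the divergence in \eqref{eq:J}. Two companion results treat the maximum a
posteriori (MAP) labelling and the sum over all labellings.

The proof of PR, which is the only one we know, passes through the maximised likelihood. Their
Lemma~A.1 compares a ratio of beta functions with that maximum, by way of bounds on binomial
coefficients, Wendel's inequality, digamma estimates and a separate treatment of empty and full
blocks. The maximum is a nonlinear function of the edge counts, so it is then expanded in the density
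and the counts are replaced by their means.

This paper compares the evidence with the likelihood at a fixed parameter instead. Moving a tie
probability a fraction $n^{-2}$ of the way towards any point of $[0,1]$ costs each dyad at most a
factor $1-n^{-2}$. There are fewer than $n^2/2$ dyads, so the likelihood keeps half its value on a
set of polynomial prior mass. In the other direction, the log evidence exceeds the log-likelihood by
at most Pearson's statistic. The log ratio of evidences is therefore, up to $O_p(\log n)$, a
log-likelihood ratio between two fixed laws, which is a sum of independent terms.

There are three contributions, numbered as in PR and compared with their proofs in
Table~\ref{tab:compare}. First, Theorem~\ref{thm:main} is the main theorem in full, with weaker
hypotheses and a sharper conclusion. Its whole proof is Appendix~\ref{app:main}. Second,
Theorem~\ref{thm:est} is the overlap guarantee for the MAP labelling. We keep the first-moment count
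of PR and remove its reliance on the continuity of an exponent, which turns out to fail. Third,
Theorem~\ref{thm:two} locates the threshold of the summed evidence from one expectation and one
variance, where PR invoke results of \citet{MNS15} and \citet{CKPZ}.

\begin{table}[t]\centering\small
\caption{Ingredients of the proofs. Both columns also use the standard estimate \eqref{eq:prior} of
the partition prior.}\label{tab:compare}
\begin{tabular}{p{2.2cm}p{6.8cm}p{5.8cm}}\toprule
Result & PR & This paper\\\midrule
Theorem~\ref{thm:main} & closed-form evidence, Wendel and digamma bounds, boundary cases, expansion
of the profile likelihood & Lemma~\ref{lem:key} and two binomial counts\\
Theorem~\ref{thm:est} & the same evidence lemma, first moment, maximum degree, continuity of $F$ &
Lemma~\ref{lem:key}, first moment, convexity\\
Theorem~\ref{thm:two} & contiguity, consistent estimation of the rates, free energy &
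Lemma~\ref{lem:key}, one expectation, one variance\\
\bottomrule\end{tabular}
\end{table}

The results of PR on resolution, mechanism selection and constraints are not treated here. All proofs
are in the appendix, and none uses a lemma of PR or a theorem about block models.

\section{Related work}

Bayesian inference for the conjugate block model goes back to \citet{NS}, and its collapsed posterior
is the exact integrated classification likelihood of \citet{CL}. For the Jeffreys prior,
\citet[Lemma~2.1]{CeL} bound the gap between the log evidence and the maximised log-likelihood. Their
bound could replace Lemma~A.1 of PR for that prior, but would leave the expansion of the maximum to be
done. Neither half of our Lemma~\ref{lem:key} is a new device. The lower bound is the shrinking
argument that \citet{BK} use for universal portfolios, and the upper bound is the familiar domination
of the Kullback--Leibler divergence by the $\chi^2$ divergence. The simplification comes from applying
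both at the generating parameters.

The first-moment bound and the count of labellings by overlap matrix are due to \citet{BMNN}, and the
exponent $F$ for the collapsed posterior to PR. The detection threshold for two communities is due to
\citet{MNS15}, and our bound below that threshold is the easy half of their second-moment
calculation. Above it we use the signed cycles of \citet{Ban}, which extend the signed triangles of
\citet{BDER}. Their variance is bounded in the manner of the self-avoiding path counts of
\citet{MNS18} and \citet{HS}. \citet{MSS} obtain, in much greater generality and along a subsequence,
tests whose errors are exponentially small in $n$. The weaker rate proved here is enough to absorb
the cost of the priors.

\section{Model}

\subsection{Notation}
Fix integers $R\ge K\ge2$, where $R$ is the number of available labels ($K_{\max}$ in PR), and rates
$\cin>\cout\ge0$. Let $n\to\infty$ through multiples of $K$. The planted labelling $z^\star$ has $K$
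communities of size $n/K$, and $z_1$ has one community. Under the law $P$, the entries $A_{ij}$,
$i<j$, of the adjacency matrix are independent Bernoulli variables with means
$c_{z^\star_iz^\star_j}/n$, where $c_{kk}=\cin$ and $c_{kl}=\cout$ for $k\ne l$. Put
\[
d=\frac{\cin+(K-1)\cout}K,\qquad\lambda=\frac{\cin-\cout}{Kd},\qquad\SNR=d\lambda^2,
\]
so that $\SNR=1$ is the Kesten--Stigum threshold, and
\begin{equation}\label{eq:J}
J_K=\frac{\cin}K\log\frac{\cin}d+\frac{(K-1)\cout}K\log\frac{\cout}d,\qquad
\Delta=\frac{J_K}2-\log K .
\end{equation}
The law $Q$ is the Erd\H{o}s--R\'enyi law with edge probability $\theta_0=d/n$. The number of edges is
$m$, and $\E m=nd/2-\cin/2$. Probabilities and expectations refer to $P$ unless marked otherwise. The
symbols $O$, $\lesssim$ and $\asymp$ hide constants that depend on the fixed parameters only, $H$ is
the entropy, $0\log0=0$ and $0^0=1$.

\subsection{Evidence and partition prior}
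A labelling $z\in[R]^n$ has community sizes $n_r$ and proportions $\pi_r=n_r/n$. It divides the dyads
into blocks $B$, one for each unordered pair of labels. If block $B$ has $N_B$ dyads and $m_B$ edges,
the likelihood and the evidence are
\[
L(A\mid z,\theta)=\prod_B\theta_B^{m_B}(1-\theta_B)^{N_B-m_B},\qquad
p(A\mid z)=\int L(A\mid z,\theta)\prod_B\Lambda(d\theta_B),
\]
where $\Lambda$ is the Beta$(a,b)$ law, $a,b>0$, and blocks without dyads are omitted. The posterior
is $p(z\mid A)\propto p(z)p(A\mid z)$.

The prior $p(z)$ is the Dirichlet--multinomial prior or the Chinese restaurant process restricted to
$R$ labels, with concentration $\alpha>0$. By definition,
$p(z)\asymp W_n^{-1}\prod_{r:n_r>0}\Gamma(n_r+\gamma)$ with $\gamma=\alpha/R$ or $\gamma=0$
respectively, and with a normalising constant $\alpha(n-1)!\le W_n\le\Gamma(n+\alpha)/\Gamma(\alpha)$.
Counting partitions in place of labellings changes only bounded factors. Since
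$\Gamma(k+\gamma)\asymp k!\,k^{\gamma-1}$, the prior is the reciprocal of a multinomial coefficient up
to a power of $n$. That coefficient lies between $(n+1)^{-R}e^{nH(\pi)}$ and $e^{nH(\pi)}$
\citep[Theorem~11.1.3]{CT}. Hence, uniformly in $z$,
\begin{equation}\label{eq:prior}
\log p(z)=-nH(\pi)+O(\log n),\qquad\text{and}\qquad
p(z)\gtrsim n^{-1-\alpha}2^{-n}\quad\text{if }z\in\{1,2\}^n .
\end{equation}

\section{Theory}

This section states the three theorems, and after each one describes its proof and how its statement
differs from that of PR.

\subsection{The MAP criterion}
\begin{theorem}[MAP criterion]\label{thm:main}
For all $a,b>0$,
\[
\log\frac{p(z^\star\mid A)}{p(z_1\mid A)}
=\log\frac{P(A)}{Q(A)}-n\log K+O_p(\log n)=n\Big(\frac{J_K}2-\log K\Big)+O_p(\sqrt n).
\]
With probability tending to one, therefore, the posterior prefers $z^\star$ to $z_1$ if
$J_K>2\log K$, and prefers $z_1$ if $J_K<2\log K$, in which case $z^\star$ is not a MAP labelling. A
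change of $(a,b)$ changes the left side by $O(K^2\log n)$ for every $A$, and
$J_K=\frac{K-1}2\SNR\,\big(1+O((\cin-\cout)/d)\big)$.
\end{theorem}
PR state the theorem for $a,b\ge\frac12$ and with remainder $o_p(n)$. The first equality is
Lemma~\ref{lem:key} applied twice, and the second is Chebyshev's inequality. The proof uses no
conjugacy. It needs only that every interval of length $n^{-2}$ in $[0,1]$ has prior mass at least a
fixed negative power of $n$.

\begin{remark}\label{rem:critical}
The condition $J_K>2\log K$ is the first-moment bound of \citet{BMNN}, as Corollary~4.2 of PR
observes. The logarithmic remainder also settles the boundary case. By \eqref{eq:LR} below,
$\log(P(A)/Q(A))$ is asymptotically normal with mean $nJ_K/2$ and variance of order $n$, so at
$J_K=2\log K$ each of the two partitions is preferred with probability tending to $\frac12$.
\end{remark}

\subsection{The estimator}
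An \emph{overlap matrix} is a non-negative $K\times R$ matrix $\omega$ with row sums $1/K$. That of a
labelling $z$ is $\omega_{kr}=\#\{i:z^\star_i=k,\,z_i=r\}/n$. Write $\pi$ for its column sums, and put
\[
\ov(\omega)=\sum_r\max_k\omega_{kr}\ \ge\ \frac1K,\qquad
H(\omega)=\frac1K\sum_kH(K\omega_{k\cdot})\ \le\ H(\pi)\ \le\ \log R .
\]
For a block $B=\{r,s\}$ let $\nu_B=\pi_r\pi_s$ and $\mu_B=\sum_{k,l}\omega_{kr}\omega_{ls}c_{kl}$,
both halved if $r=s$. A \emph{profile} is a non-negative vector, indexed by the blocks with
$\nu_B>0$, whose entries sum to $d/2$. Both $\mu$ and $d\nu$ are profiles. With
$D(x\|y)=\sum_Bx_B\log(x_B/y_B)$, define
\[
\mathcal X_\omega=\{\text{profiles }x:\ D(x\|d\nu)\ge\Delta+H(\pi)\},\qquad
F(\omega)=H(\omega)-\inf_{x\in\mathcal X_\omega}D(x\|\mu).
\]
This is the function $F$ of PR. Their $\Psi_\omega(x)$ and $\Psi^\star$ exceed $D(x\|d\nu)$ and
$J_K/2$ by the same constant $\frac d2\log d$, and their sum of Poisson divergences equals $D$ on
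profiles. Let $\beta^\star$ be the supremum of the $v\in[1/K,1]$ for which
$\sup_{\ov(\omega)\le v}F(\omega)<0$, or $1/K$ if there is no such $v$.

\begin{theorem}[The estimator]\label{thm:est}
Let $\hat z$ maximise $p(z\mid A)$ over $[R]^n$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $\delta>0$ there is $c>0$ such that $P(\ov(\hat z)<\beta^\star-\delta)\le e^{-cn}$ for
large $n$.
\item $\beta^\star>1/K$ if and only if $J_K>2\log K$. If $\omega_{kr}=\pi_r/K$ for all $k,r$, then
$F(\omega)=\min\{H(\pi),\log K-J_K/2\}$ when $\mathcal X_\omega$ is nonempty, and $F(\omega)=-\infty$
otherwise.
\end{enumerate}
\end{theorem}
PR give the formula in (b) without the proviso and add that $F$ is continuous. These two assertions
need correcting. Take $\Delta>0$, $\omega_{kr}=\pi_r/K$ and $\pi=(1-h,h,0,\dots,0)$. At $h=0$ the only
profile is $d\nu$, so $\mathcal X_\omega$ is empty and $F=-\infty$. For small $h>0$ the profile
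concentrated on the block $\{2,2\}$ has $D(x\|d\nu)=d\log(1/h)$ and lies in $\mathcal X_\omega$, so
$F=-\Delta$. The conclusions that PR draw from continuity, namely (a) and the equivalence in (b), hold
unchanged.

\subsection{The evidence over partitions}
Let $K=2$, and let $L(A\mid z)$ be the likelihood of $z\in\{1,2\}^n$ at the true rates. The Bayes
factors with known and with integrated rates are
\[
Z_n=\sum_{z\in\{1,2\}^n}2^{-n}\frac{L(A\mid z)}{Q(A)},\qquad
\BF_n=\sum_{z\in[R]^n}p(z)\frac{p(A\mid z)}{p(A\mid z_1)} .
\]
\begin{theorem}[Two thresholds]\label{thm:two}
Let $K=2$ and $C_0=6\max(a,b,1)+1+\alpha$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $n^{-1}\log[2^{-n}P(A)/Q(A)]\to J_2/2-\log2$ in probability, and $2^{-n}P(A)>Q(A)$ with
probability tending to one if and only if $J_2>2\log2$.
\item If $\SNR<1$ then $Z_n=O_p(1)$. If $\SNR>1$ then
$\log Z_n\ge\frac12\lfloor n^{1/3}\rfloor\log\SNR$ with probability tending to one.
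\item If $\SNR<1$ then $\log\BF_n\le\frac32\log n+O_p(1)$. If $\SNR>1$ then
$\log\BF_n\ge\log Z_n-C_0\log n-O_p(1)$, and $\BF_n\to\infty$ in probability.
\end{enumerate}
\end{theorem}
In PR the divergence of $\BF_n$ is stated under the hypothesis $\log Z_n/\log n\to\infty$, which part
(b) proves. They have $10$ in place of $C_0$ and derive it for the uniform block prior. At their
default $a=b=\alpha=1$ we obtain $C_0=8$, as we do for the Jeffreys block prior. For general Beta
priors the constant has to depend on $a$ (Remark~\ref{rem:const}).

\section{Discussion}

The threshold of the criterion balances the log-likelihood ratio of two fixed laws against the
$n\log K$ nats needed to name a labelling. Integrating out the tie probabilities changes that balance
by $O_p(\log n)$, and a crude bound on prior mass is enough to see this.

Two limitations should be noted. First, Lemma~\ref{lem:key} does not give the sharp coefficient of
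$\log n$ per block, so it does not yield the resolution limit of PR, where the number of blocks grows.
Second, here as in PR, the equality $\beta^\star=1/K$ below the threshold means that the guarantee is
empty. It does not show that the MAP labelling is uncorrelated with the planted one.

\appendix
\numberwithin{equation}{section}
\section{Proofs}

\subsection{One lemma and the proof of Theorem~\ref{thm:main}}\label{app:main}

For $\theta\in[0,1]$ let $I(\theta)=(1-n^{-2})\theta+[0,n^{-2}]$, a subinterval of $[0,1]$. On its
middle half both $t$ and $1-t$ are at least $n^{-2}/4$, and one of them is at least $\frac12$.
Integrating the Beta density there gives, uniformly in $\theta$,
\begin{equation}\label{eq:mass}
\Lambda(I(\theta))\gtrsim n^{-\kappa},\qquad\kappa=2\max(a,b,1).
\end{equation}

\begin{lemma}[Evidence and likelihood]\label{lem:key}
For all $A$, $z$ and $\theta$ with $L(A\mid z,\theta)>0$, and with $0/0=0$,
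\[
\frac12\prod_B\Lambda(I(\theta_B))\ \le\ \frac{p(A\mid z)}{L(A\mid z,\theta)}\ \le\ e^{\chi^2},
\qquad\chi^2=\sum_B\frac{(m_B-N_B\theta_B)^2}{N_B\theta_B(1-\theta_B)} .
\]
\end{lemma}
\begin{proof}
If $t_B\in I(\theta_B)$, then $t_B\ge(1-n^{-2})\theta_B$ and $1-t_B\ge(1-n^{-2})(1-\theta_B)$. On the
product of these intervals, $L(A\mid z,t)/L(A\mid z,\theta)\ge(1-n^{-2})^{n^2/2}\ge\frac12$, which
gives the lower bound. The evidence is at most the maximum of the likelihood, attained at
$\hat\theta_B=m_B/N_B$, and $\log u\le u-1$ gives
\[
\log\frac{L(A\mid z,\hat\theta)}{L(A\mid z,\theta)}
\le\sum_BN_B\Big[\frac{\hat\theta_B^2}{\theta_B}+\frac{(1-\hat\theta_B)^2}{1-\theta_B}-1\Big]=\chi^2 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Evidence.} Apply the lemma to $z^\star$ at the true probabilities, where the likelihood is
$P(A)$, and to $z_1$ at $\theta_0$, where it is $Q(A)$. In the first case each term of $\chi^2$ has
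mean at most one. In the second, $m$ has variance $O(n)$ and mean $\binom n2\theta_0+O(1)$, so again
$\E\chi^2=O(1)$. By Markov's inequality and \eqref{eq:mass},
\[
\log p(A\mid z^\star)=\log P(A)+O_p(\log n),\qquad\log p(A\mid z_1)=\log Q(A)+O_p(\log n).
\]
Together with \eqref{eq:prior}, this is the first equality.

\emph{Likelihood ratio.} A dyad of rate $c$ contributes
$A_{ij}\log(c/d)+(1-A_{ij})(d-c)/n+O(n^{-2})$ to $\log(P/Q)$, and the terms $(d-c)/n$ sum to
$\binom n2\theta_0-\E m=O(1)$. So, with $\mi$ and $\mo$ the numbers of edges within and between the
planted communities,
\begin{equation}\label{eq:LR}
\log\frac{P(A)}{Q(A)}=\mi\log\frac{\cin}d+\mo\log\frac{\cout}d+O\Big(1+\frac mn\Big).
\end{equation}
The two counts are independent binomials with means $n\cin/(2K)+O(1)$ and $n(K-1)\cout/(2K)$ and
variances $O(n)$. Hence \eqref{eq:LR} equals $nJ_K/2+O_p(\sqrt n)$, which is the second equality.

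\emph{Remaining claims.} At $\theta=\hat\theta$ we have $\chi^2=0$, so the lemma places both log
evidences within $O(K^2\log n)$ of quantities that do not involve $(a,b)$. Finally,
$f(u)=(1+u)\log(1+u)-u$ equals $\frac12u^2(1+O(|u|))$ for $u\ge-1$, so
\[
J_K=\frac dK\big[f((K-1)\lambda)+(K-1)f(-\lambda)\big]=\frac{K-1}2\,d\lambda^2\,(1+O(K\lambda)),
\]
and $K\lambda=(\cin-\cout)/d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}

Call an overlap matrix $\omega$ \emph{$\varepsilon$-feasible} if some profile $x$ satisfies
\begin{equation}\label{eq:feas}
D(x\|\mu)\le H(\omega)+\varepsilon,\qquad D(x\|d\nu)\ge\Delta+H(\pi)-\varepsilon .
\end{equation}

\begin{lemma}\label{lem:feas}
For every $\varepsilon>0$, the overlap matrix of $\hat z$ is $\varepsilon$-feasible outside an event
of exponentially small probability.
\end{lemma}
\begin{proof}
Fix a small $\eta>0$. The constants in $O(\eta)$ below do not depend on it. By the Chernoff bound we
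may assume that $\mi$ and $\mo$ are within $\eta n$ of their means, so that
$n':=2m/d=n(1+O(\eta))$. Give each labelling the profile $x_B=m_B/n'$.

\emph{First inequality.} Fix $z$ and a possible value of its count vector, with its $n'$ and $x$. Put
$y_B=x_B/\mu_B$, ignoring blocks with $\mu_B=0$, which have no edges. Since $\E m_B\le n\mu_B$,
\[
\E\prod_By_B^{m_B}\le\exp\Big\{\sum_B(y_B-1)\E m_B\Big\}\le e^{nd/2-\E m}=e^{\cin/2}.
\]
By Markov's inequality the chosen value has probability at most $e^{\cin/2-n'D(x\|\mu)}$. At most
$e^{nH(\omega)}$ labellings have overlap matrix $\omega$, and there are polynomially many matrices and
count vectors. Outside an event of probability $n^{O(1)}e^{-\eta n}$, every labelling therefore has
$n'D(x\|\mu)\le n(H(\omega)+\eta)$, and so $D(x\|\mu)\le H(\omega)+O(\eta)$.

\emph{Second inequality.} Consider $\hat z$. We may assume $D(x\|d\nu)\le\Delta+\log R$, since
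otherwise there is nothing to prove. The term of block $B$ in $D(x\|d\nu)$ is at least $-d\nu_B$, so
every term is bounded and $x_B\log(1/\nu_B)=O(1)$. Put $M_B=n^2\nu_B$, so that
$0\le M_B-N_B\le\sqrt{M_B}$. If $\nu_B\le n^{-1/2}$ then $m_B=O(n/\log n)$, and otherwise
$\hat\theta_B=O(n^{-1/2})$. In both cases $\hat\theta_B(m_B+M_B-N_B)=O(n/\log n)$. The maximised
likelihood of the block is thus at most
\[
\hat\theta_B^{m_B}e^{-\hat\theta_B(N_B-m_B)}=\hat\theta_B^{m_B}e^{-\hat\theta_BM_B+o(n)}
\le\Big(\frac{m_B}{eM_B}\Big)^{m_B}e^{o(n)} .
\]
Multiplying over blocks and using $\log Q(A)=m\log(d/n)-nd/2+O(1)$,
\[
\log\frac{p(A\mid\hat z)}{Q(A)}\le n'D(x\|d\nu)+m\log\frac{n'}n-m+\frac{nd}2+o(n)
=n\big[D(x\|d\nu)+O(\eta)\big].
\]
On the other hand $\log(p(A\mid z^\star)/Q(A))\ge n[J_K/2-O(\eta)]$ by Lemma~\ref{lem:key} and
\eqref{eq:LR}. Since $p(\hat z\mid A)\ge p(z^\star\mid A)$, \eqref{eq:prior} gives
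$D(x\|d\nu)\ge\Delta+H(\pi)-O(\eta)$. Take $\eta$ small compared with $\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:gap}
If $\Delta>0$, there are $\varepsilon_0,\delta_0>0$ such that every $\varepsilon_0$-feasible $\omega$
has $\ov(\omega)\ge1/K+\delta_0$.
\end{lemma}
\begin{proof}
For occupied labels put $q_B=\mu_B/(d\nu_B)$ and $g_r=K\max_k\omega_{kr}/\pi_r\in[1,K]$. Then
$q_{\{r,s\}}\le g_r$, because $\sum_kc_{kl}=Kd$, and $\sum_r\pi_r(g_r-1)=K\ov(\omega)-1$. For $t>0$
and $x$ as in \eqref{eq:feas}, the inequality $\log u\le u-1$ gives
\begin{align*}
tD(x\|d\nu)-(t+1)D(x\|\mu)&=\sum_Bx_B\log\frac{\mu_Bq_B^t}{x_B}\le d\sum_B\nu_Bq_B^{t+1}-\frac d2\\
&\le\frac d2\sum_r\pi_r(g_r^{t+1}-1)\le\frac d2(t+1)K^t\big(K\ov(\omega)-1\big).
\end{align*}
By \eqref{eq:feas} and $H(\omega)\le H(\pi)\le\log R$, the left side is at least
$t\Delta-\log R-(2t+1)\varepsilon_0$. This equals $1$ for $t=(2+\log R)/\Delta$ and
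$\varepsilon_0=1/(2t+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
(b) If $\Delta\le0$, the matrix of $z_1$ has overlap $1/K$ and $F=0$, so $\beta^\star=1/K$. If
$\Delta>0$, Lemma~\ref{lem:gap} gives $F(\omega)\le-\varepsilon_0$ whenever $\ov(\omega)<1/K+\delta_0$,
so $\beta^\star>1/K$. If $\omega_{kr}=\pi_r/K$, then $H(\omega)=H(\pi)$ and $\mu=d\nu$. The objective
and the constraint then involve the same continuous function of $x$, which vanishes at $x=\mu$. By the
intermediate value theorem its infimum over a nonempty $\mathcal X_\omega$ is
$\max\{0,\Delta+H(\pi)\}$.

(a) We may assume $\beta^\star-\delta>1/K$, so that $\Delta>0$. Put $v=\beta^\star-\delta/2$ and choose
$\zeta>0$ with $F\le-\zeta$ on $\{\ov\le v\}$. By Lemma~\ref{lem:feas} it suffices to show that, for
some small $h>0$, every $h^2$-feasible $\omega$ has $\ov(\omega)\ge\beta^\star-\delta$. We do this by
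moving $\omega$ slightly, so that its profile $x$ meets the constraint without slack.

Order the labels so that $\pi_1\ge\pi_2\ge\cdots$. Since $\ov(\omega)\le1/K+1-\pi_1$,
Lemma~\ref{lem:gap} gives $\pi_2\ge\pi_0:=\delta_0/R$ once $h^2\le\varepsilon_0$. Take
$h<\min(\pi_0,\delta/2)$. Move mass $h$ from the first column of $\omega$ to the second, or from the
second to the first, within rows and in proportion to the entries of the donor column. Along this
line of proportions $\pi$, with $x$ fixed, $D(x\|d\nu)$ is convex and $-H(\pi)$ has second derivative
$1/\pi_1+1/\pi_2\ge2$. One of the two moves therefore raises $D(x\|d\nu)-H(\pi)$ by at least $h^2$, and
it produces a matrix $\omega'$ with $x\in\mathcal X_{\omega'}$. Entrywise
$\omega'\ge(1-h/\pi_0)\omega$, so $\mu(\omega')\ge(1-h/\pi_0)^2\mu(\omega)$ and
\[
F(\omega')\ \ge\ H(\omega')-H(\omega)-h^2+d\log(1-h/\pi_0).
\]
Entropy is uniformly continuous, so the right side exceeds $-\zeta$ for small $h$, uniformly in
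$\omega$. Then $\ov(\omega')>v$, and $\ov(\omega)\ge\ov(\omega')-h>\beta^\star-\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

Part (a) follows from \eqref{eq:LR}, with Remark~\ref{rem:critical} for the case of equality. Code
$z^\star$ by signs $\sigma_i$, so that $\E A_{ij}=\theta_0(1+\lambda\sigma_i\sigma_j)$. An event $G$
that is invariant under permutations of the nodes has the same probability under every balanced
planted labelling, and these labellings form a fraction $2^{-n}\binom n{n/2}\ge(2n)^{-1/2}$ of
$\{1,2\}^n$. Hence
\begin{equation}\label{eq:transfer}
P(G)\le\sqrt{2n}\ \E_Q[Z_n\mathbf 1_G].
\end{equation}
Every event to which we apply \eqref{eq:transfer} is invariant.

\paragraph{(b), below the threshold.} With $\tau$ uniform on $\{\pm1\}^n$,
\[
Z_n=\E_\tau\prod_{i<j}\Big(1+\lambda\tau_i\tau_j\frac{A_{ij}-\theta_0}{1-\theta_0}\Big).
\]
Put $s=\SNR/(1-\theta_0)$, which is bounded away from $1$ for large $n$, and let $g$ be standard
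normal. Then
\[
\E Z_n=\E_\tau\prod_{i<j}\Big(1+\frac sn\sigma_i\tau_i\sigma_j\tau_j\Big)
\le\E_\tau e^{s(\sum_i\sigma_i\tau_i)^2/(2n)}
=\E_g\cosh^n\big(g\sqrt{s/n}\big)\le\E_ge^{sg^2/2}=\frac1{\sqrt{1-s}},
\]
and Markov's inequality gives $Z_n=O_p(1)$.

\paragraph{(b), above the threshold.} Let $\ell=\lfloor n^{1/3}\rfloor$, let $C$ be the cycle traced by
a uniformly random injection of $\mathbb Z/\ell\mathbb Z$ into $[n]$, and put
\[
T=\E_C\prod_{ij\in C}X_{ij},\qquad X_{ij}=\sigma_i\sigma_j\frac{A_{ij}-\theta_0}{\lambda\theta_0}.
\]
The signs cancel around a cycle, so $T$ is an invariant function of $A$. The $X_{ij}$ are independent,
with mean $1$ under $P$ and $0$ under $Q$. Under either law their variances $v_{ij}$ satisfy
$\sum_jv_{ij}\le d/(\lambda\theta_0)^2=n^2/\SNR$. Expanding in products of the centred variables,
which are orthogonal, gives $\E T=1$, $\E_QT=0$ and
\[
\Var T=\sum_S\Pr(S\subseteq C)^2\prod_{ij\in S}v_{ij}.
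\]
Under $P$ the sum is over the nonempty edge sets $S$ that are vertex-disjoint unions of paths or are
$\ell$-cycles. Under $Q$ it is over $\ell$-cycles only.

Each component of $S$ can be positioned on $\mathbb Z/\ell\mathbb Z$ in at most $2\ell$ ways. If $S$
has $r$ components and $j$ vertices, then $\Pr(S\subseteq C)\le(2\ell)^r(n-\ell)^{-j}$, a bound that
factorises over components. The sum of $\prod v_{ij}$ over all walks of length $k$ is at most
$n(n^2/\SNR)^k$. Put $\rho=n^2/((n-\ell)^2\,\SNR)$, which tends to $1/\SNR<1$. The cycles contribute at
most $4\ell^2n\rho^\ell$, and the unions of $r$ paths at most $u^r$, where
\[
u=\frac{4\ell^2n}{(n-\ell)^2}\sum_{k\ge1}\rho^k=O(n^{-1/3}).
\]
Thus $\Var_PT\to0$ and $\Var_QT\le4\ell^2n\rho^\ell$. For $M=\SNR^{\ell/2}$, Chebyshev's inequality and
\eqref{eq:transfer} give
\[
P(Z_n\le M)\le P(T<\tfrac12)+\sqrt{2n}\,M\,Q(T\ge\tfrac12)
\le o(1)+n^{O(1)}\big(\rho\sqrt{\SNR}\big)^\ell\to0 .
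\]

\paragraph{(c), lower bound.} A labelling $z\in\{1,2\}^n$ has at most three blocks, so
Lemma~\ref{lem:key}, \eqref{eq:mass} and \eqref{eq:prior} give
$p(z)p(A\mid z)\gtrsim n^{-C_0}2^{-n}L(A\mid z)$. As in Appendix~\ref{app:main},
$p(A\mid z_1)\le Q(A)e^{O_p(1)}$. Summing over $z$ gives the inequality, and (b) gives the divergence.

\paragraph{(c), upper bound.} Let $Y$ be binomial with $N$ trials and a success probability drawn from
$\Lambda$. For $k\ge1$,
\begin{equation}\label{eq:few}
\Pr(Y\le k)\le e\,\E e^{-Y/k}\le e\int e^{-Nt/(2k)}\Lambda(dt)\lesssim(k/N)^a .
\end{equation}
Every labelling has a block with $N\asymp n^2$ dyads, so the event $G=\{m\le dn\}$ has probability
$O(n^{-a})$ under each law $p(\cdot\mid z)$. Also $\Lambda(I(\theta_0))\asymp n^{-a-1}$, so
Lemma~\ref{lem:key} gives $Q(A)/p(A\mid z_1)\lesssim n^{a+1}$ for every $A$. Therefore
\[
\E_Q[\BF_n\mathbf 1_G]\lesssim n^{a+1}\sum_zp(z)\,p(G\mid z)\lesssim n .
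\]
By \eqref{eq:transfer} and Markov's inequality, for every $M>0$,
\[
P(\BF_n>M^2n^{3/2},\ Z_n\le M,\ G)\le\sqrt{2n}\,M\,Q(\BF_n>M^2n^{3/2},\ G)\lesssim1/M .
\]
Since $P(G)\to1$ and $Z_n=O_p(1)$ when $\SNR<1$, it follows that $\BF_n=O_p(n^{3/2})$.\qed

\begin{remark}[The constant in (c) depends on the prior]\label{rem:const}
Let $G$ now be the event that all degrees are at most $\log n$, so that $P(G)\to1$. Let $\BF_n'$ be the
part of $\BF_n$ that comes from labellings with at least two communities, so that $\BF_n\le1+\BF_n'$.
For such a labelling, apply \eqref{eq:few} to the numbers of ties that one node inside its largest
community and one node outside send into that community. These are independent under $p(\cdot\mid z)$,
so $p(G\mid z)\lesssim(\log n/n)^{2a}$. By \eqref{eq:transfer}, for every $y>0$,
\[
P(\BF_n'>yZ_n,\ G)\le\sqrt{2n}\,y^{-1}\,\E_Q[\BF_n'\mathbf 1_G]\lesssim y^{-1}n^{3/2-a}(\log n)^{2a}.
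\]
When $\SNR>1$, $Z_n$ exceeds every power of $n$ with probability tending to one, and hence
$\log\BF_n\le\log Z_n-(a-\frac32-o_p(1))\log n$. In particular the lower bound in (c) with the
constant $10$ fails for $a\ge12$.
\end{remark}

\end{document}
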